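# A Short Proof of the Risk Bound for Tree-Based Level Set Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the main theorem of Willett and Nowak on level set estimation, which bounds the risk of every dyadic tree by its empirical risk plus a computable, spatially adaptive penalty. The original argument first derives a penalty that depends on unknown cell probabilities, and then imports a second concentration result to estimate them. We show that cell probabilities need not enter at all. A lower tail bound on the loss in each cell gives the computable penalty directly, with the original constants and confidence level. We also derive the accompanying oracle inequality and error decay rates in full. One of the rates needs correction: in two dimensions the stated box-counting rate lacks a logarithmic factor, which we prove to be unavoidable for this estimator.

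## I. Level Set Estimation

A level set estimator uses noisy samples of a function $f$ on $[0,1]^d$ to recover the region $S^*=\{x:f(x)\ge\gamma\}$. Willett and Nowak [1] do this by minimizing $\widehat{\mathcal R}_n(T)+\Phi_n(T)$ over dyadic trees $T$, where $\widehat{\mathcal R}_n$ is an empirical risk and $\Phi_n$ charges each leaf according to its depth and the number of samples it contains. Their main result [1, Theorem 4] says that, with probability at least $1-2\delta$, this objective bounds the true risk of all trees at once. Their performance guarantees all rest on it.

The proof given here has the following features:

- it uses one tail bound, proved from Markov's inequality, and one union bound;
- it needs no intermediate penalty and no comparison of true with empirical cell probabilities; and
- it gives a somewhat stronger conclusion, in which a leaf is charged for its observed loss rather than its sample count.

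### A. Paper structure

Section II fixes the model. Section III defines the estimator and proves the main theorem from a single lemma. Section IV derives the oracle inequality and the rates, and Section V concludes. Deferred proofs are in Section VI. A reader interested only in the main theorem needs Sections II and III and the first proof in Section VI.

### B. Relationship to existing work

The only earlier proof of the theorem known to us is the one in [1], which adapts the analysis of dyadic classification trees by Scott and Nowak [2]. It has three steps. A relative Hoeffding inequality first bounds the deviation on a leaf in terms of its expected loss, which is then replaced by the probability of the leaf. A union bound next gives a penalty involving these unknown probabilities. Finally, a lemma from [2], itself a uniform concentration result, bounds the probabilities in terms of sample counts.

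Our observation is that the first inequality should be solved in terms of the *observed* loss before anything is replaced. The observed loss in a cell never exceeds the number of samples there, and this deterministic fact does the work of the third step.

The ingredients are not new. Bounds tailored to unbalanced trees go back to Mansour and McAllester [3]. The leaf-wise union bound and its code lengths are those of [2], and the shift that makes the loss nonnegative is taken from the proof of [1, Lemma 1]. The lower tail estimate is classical [4], and inverting such estimates is a standard device in learning theory [5], [6]. In Section IV, the oracle argument and the idea of refining a tree only along the boundary follow [2].

Related analyses address other settings. Krishnamurthy, Bajwa and Willett [7] work on a fixed grid, where the cell sizes are known. Xu, Ghosh and Tan [8] use localized Rademacher complexity to study non-dyadic trees penalized by their number of leaves.

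## II. Regression Model and Error Metric

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in[0,1]^d\times[-A,A]$. Let $f(x)=\mathbb E[Y\mid X=x]$ and $\gamma\in[-A,A]$, and put

$$Z_i=\frac{\gamma-Y_i}{2A}\in[-1,1].$$

For a set $S$, let $s_S$ equal $+1$ on $S$ and $-1$ elsewhere. The risk and empirical risk of [1] are

$$\mathcal R(S)=\mathbb E[Z_1s_S(X_1)],\qquad \widehat{\mathcal R}_n(S)=\frac1n\sum_{i=1}^nZ_is_S(X_i).$$

Conditioning on $X_1$ shows that the excess risk is

$$\mathcal E(S)\equiv\mathcal R(S)-\mathcal R(S^*)=\frac1A\int_{S\triangle S^*}|\gamma-f|\,d\mathbb P_X. \tag{1}$$

Logarithms are natural unless marked otherwise, and $\lambda$ is Lebesgue measure.

## III. A Risk Bound for Trees

A *cell of depth $j$* is obtained from $[0,1]^d$ by $j$ successive bisections, each along some coordinate. Its volume is $2^{-j}$. A *tree* $T$ is a finite partition $\pi(T)$ of the cube by recursive bisection, together with a label $s_L=\pm1$ for each leaf $L\in\pi(T)$. We identify $T$ with the union of its leaves labeled $+1$.

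A cell $L$ of depth $j$ has code length $[\![L]\!]=j(\log_2d+2)+1$. There are at most $(2d)^j$ such cells, so

$$\sum_L2^{-[\![L]\!]}\le\sum_{j\ge0}\frac{(2d)^j}{2(4d)^j}=1. \tag{2}$$

Fix $\delta\in(0,1]$, and write

$$b_L=[\![L]\!]\log2+\log(1/\delta),\qquad N_L=\#\{i:X_i\in L\}.$$

In this notation, the penalty in [1, eq. (11)] is exactly

$$\Phi_n(T)=\frac1n\sum_{L\in\pi(T)}\sqrt{32\,(b_L+\log2)\max(N_L,b_L)}. \tag{3}$$

We need one fact about sums of independent variables.

**Lemma 1** *Let $V$ be a sum of $n$ independent random variables with values in $[0,1]$, and let $b>0$. Then*

$$\mathbb P\Big[\mathbb EV-V>\sqrt{8b\max(V,b)}\Big]\le e^{-b}.$$

The proof takes a few lines and is given in Section VI. The main theorem follows at once.

**Theorem 2** ([1, Theorem 4]) *With probability at least $1-2\delta$, every tree $T$ satisfies*

$$\mathcal R(T)\le\widehat{\mathcal R}_n(T)+\Phi_n(T).$$

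**Proof of Theorem 2** Define the loss of label $s=\pm1$ on cell $L$ by

$$V_{L,s}=\sum_{i=1}^n\frac{1+sZ_i}{2}\,\mathbb I_{\{X_i\in L\}}.$$

The summands are independent and lie in $[0,1]$, and $V_{L,s}\le N_L$. Apply Lemma 1 to every $V_{L,s}$ with $b=b_L$. By (2), the total failure probability is at most $2\sum_Le^{-b_L}\le2\delta$.

Each sample lies in exactly one leaf of a tree $T$, so $\sum_{L\in\pi(T)}V_{L,s_L}=\frac n2\big(1+\widehat{\mathcal R}_n(T)\big)$. Hence, if no failure occurs, every $T$ satisfies

$$\mathcal R(T)-\widehat{\mathcal R}_n(T)=\frac2n\sum_{L\in\pi(T)}\big(\mathbb EV_{L,s_L}-V_{L,s_L}\big)\le\frac1n\sum_{L\in\pi(T)}\sqrt{32\,b_L\max(V_{L,s_L},b_L)}\le\Phi_n(T).\qquad\blacksquare$$

The last sum is the stronger bound announced in Section I, and it too is computable. Reversing all labels negates both risks and preserves $\Phi_n$, so on the same event

$$|\mathcal R(T)-\widehat{\mathcal R}_n(T)|\le\Phi_n(T)\quad\text{for all }T. \tag{4}$$

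## IV. Performance Analysis

The proof of the main theorem uses nothing from this section. Here we derive its consequences, Theorems 5–7 of [1], for which that paper refers to arguments in [2].

For $M$ a power of two, let $\mathcal T_M$ be the set of trees whose leaves have all side lengths at least $1/M$. The definition in [1] also mentions a limit of $M$ leaves. We follow the side-length meaning, which is the one used in [1, Section VI] and [7]. Theorems 2 and 3 hold under either meaning.

From now on $n\ge2$, $\delta=1/n$, and

$$\widehat T_n\in\arg\min_{T\in\mathcal T_M}\big\{\widehat{\mathcal R}_n(T)+\Phi_n(T)\big\}.$$

With $p_L=\mathbb P_X(L)$, the deterministic penalty of [1] is

$$\widetilde\Phi_n(T)=\frac1n\sum_{L\in\pi(T)}\sqrt{32\,(b_L+\log2)\max(4np_L,2b_L)}.$$

**Theorem 3** ([1, Theorem 5]) *Let $B=\min_{T\in\mathcal T_M}\{\mathcal E(T)+2\widetilde\Phi_n(T)\}$. Then $\mathcal E(\widehat T_n)\le B$ with probability at least $1-3/n$, and $\mathbb E\,\mathcal E(\widehat T_n)\le B$.*

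The proof is in Section VI. The additional term $3/n$ in the expectation bound of [1] is not needed.

Both rate theorems come from one construction. Put $\varepsilon=\sqrt{(\log n)/n}$. We write $\preceq$ for inequality up to a constant that depends on neither $n$ nor the distribution within the class considered, and $\asymp$ when this holds in both directions.

For $0<\alpha\le1$, let $\mathcal Q_k$ be the partition of the cube into cells with side $2^{-k}$ in the first $d-1$ coordinates and side $2^{-\lfloor\alpha k\rfloor}$ in the last. Call a cell *mixed* if it meets both $S^*$ and its complement. Cells are convex, so a mixed cell meets $\partial S^*$.

**Lemma 4** *Let $d\ge2$ and $\mathbb P_X\le c_0\lambda$, and suppose that each $\mathcal Q_k$ has at most $c\,2^{k(d-1)}$ mixed cells. Let $m=2^K\le M$ satisfy $m^{d-1+\alpha}\le\varepsilon^{-2}$. If $S$ is any union of cells of $\mathcal Q_K$, then*

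$$\mathbb E\,\mathcal E(\widehat T_n)\preceq\mathcal E(S)+\varepsilon\sum_{k=0}^K2^{k(d-1-\alpha)/2}. \tag{5}$$

This is also proved in Section VI.

### A. Rates under regularity of $f$

For $1\le\kappa\le\infty$, the class $\mathcal D_{\rm BOX}(\kappa,\gamma,c_0,c_1,c_2)$ is defined by three conditions:

1) $\mathbb P_X\le c_0\lambda$;
2) for every $m$, $\partial S^*$ meets at most $c_1m^{d-1}$ cubes of the regular grid of side $1/m$;
3) for every dyadic $m$, some $T'_m\in\mathcal T_m$ has $\mathcal E(T'_m)\le c_2m^{-\kappa}$.

**Theorem 5** *Let $M\succeq(n/\log n)^{1/d}$. For $\kappa<\infty$,*

$$\sup_{\mathcal D_{\rm BOX}}\mathbb E\,\mathcal E(\widehat T_n)\preceq\begin{cases}\left(\dfrac{\log n}{n}\right)^{\kappa/(2\kappa+d-2)},&d\ge3,\\[2ex] \left(\dfrac{\log n}{n}\right)^{1/2}\log n,&d=2.\end{cases}$$

*For $\kappa=\infty$ and $d\ge2$, the bound is $((\log n)/n)^{1/2}$.*

This is the rate of [1, Theorem 6], except for the last factor when $d=2$ and $\kappa<\infty$. Section IV-C shows that this factor cannot be removed.

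**Proof of Theorem 5** Apply Lemma 4 with $\alpha=1$ and $S=T'_m$. For $\kappa<\infty$, let $m_*=\varepsilon^{-2/(2\kappa+d-2)}$, and let $m$ be the largest power of two not exceeding $\min(M,m_*)$. Since $1\le m_*\le\varepsilon^{-2/d}\preceq M$, this choice is admissible and $m\asymp m_*$. The sum in (5) is $\preceq m^{d/2-1}$ if $d\ge3$, and equals $K+1\preceq\log n$ if $d=2$. The claim follows from

$$m_*^{-\kappa}=\varepsilon m_*^{d/2-1}=\varepsilon^{2\kappa/(2\kappa+d-2)}.$$

For $\kappa=\infty$ take $m=2$, so that $\mathcal E(T'_2)=0$. This is admissible for all but finitely many $n$, and the bound $\mathcal E\le2$ covers the rest. ∎

### B. Rates under regularity of $\partial S^*$

For $0<\alpha<1$, the class $\mathcal D_{\rm BF}(\alpha,\gamma,c_0,c_1)$ requires that $\mathbb P_X\le c_0\lambda$ and that, on $\partial S^*$, one coordinate is a function $g$ of the others, with $|g(u)-g(v)|\le c_1\|u-v\|^\alpha$.

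**Theorem 6** ([1, Theorem 7]) *Let $d\ge2$ and $M\succeq(n/\log n)^{1/(d-1)}$. Then*

$$\sup_{\mathcal D_{\rm BF}}\mathbb E\,\mathcal E(\widehat T_n)\preceq\left(\frac{\log n}{n}\right)^{\alpha/(\alpha+d-1)}.$$

**Proof of Theorem 6** By symmetry, assume that $g$ gives the last coordinate. Over the base of a column of $\mathcal Q_k$, the function $g$ varies by at most $c_1\sqrt d\,2^{-\alpha k}$, while the cells have height at least $2^{-\alpha k}$. Each of the $2^{k(d-1)}$ columns therefore has at most $c_1\sqrt d+2$ mixed cells.

Let $m_*=\varepsilon^{-2/(d-1+\alpha)}\preceq M$, and let $m=2^K\asymp m_*$ be the largest power of two not exceeding $\min(M,m_*)$. Let $S$ be the union of the cells of $\mathcal Q_K$ contained in $S^*$. It errs only on mixed cells, whose total volume is $\preceq m^{-\alpha}$. By (1) and (5),

$$\mathbb E\,\mathcal E(\widehat T_n)\preceq m^{-\alpha}+\varepsilon m^{(d-1-\alpha)/2}\asymp\varepsilon^{2\alpha/(d-1+\alpha)}.\qquad\blacksquare$$

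In [1], each rate is also written as a minimum over $m$ of a sum of two terms. That minimum has the same order as the stated rate, because the terms are monotone in opposite directions and agree at $m_*$.

### C. The logarithm in two dimensions

For $d=2$, [1, Theorem 6] asserts the rate $\varepsilon$. In that case, however, every scale contributes equally to the sum in (5). The next result shows that the resulting loss is real.

**Proposition 7** *Let $d=2$, $A=1$, $\gamma=0$, $1\le\kappa<\infty$, $c_0\ge1$, $c_1\ge3$ and $c_2>0$. For all sufficiently large $n$ and every $M$,*

$$\sup_{\mathcal D_{\rm BOX}}\mathbb E\,\mathcal E(\widehat T_n)\succeq\varepsilon\log n.$$

The proof, in Section VI, is valid under both meanings of $\mathcal T_M$. The proposition concerns the estimator $\widehat T_n$; we make no claim about lower bounds over all estimators.

## V. Conclusions

The computable penalty of Willett and Nowak follows from a lower tail bound on the loss in each cell, together with the fact that this loss is at most the cell's sample count. No estimate of the design distribution is required. The same bound gives their oracle inequality and their rates, with one correction in the planar box-counting case, where the worst-case rate of the estimator is $(\log n)^{3/2}/\sqrt n$.

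## VI. Proofs of Lemmas and Theorems

**Proof of Lemma 1** Let $\mu=\mathbb EV$ and $D=\mu-V$. We may assume $\mu>0$. On the event in the lemma, $D^2>8bV$ and $D>\sqrt8\,b$, so

$$2b\mu=2bV+2bD<\Big(\frac14+\frac1{\sqrt2}\Big)D^2<D^2.$$

It therefore suffices to bound $\mathbb P[D>\sqrt{2b\mu}]$. For $t>0$, each summand $U\in[0,1]$ satisfies

$$\mathbb Ee^{-tU}\le\mathbb E\big[1-tU+t^2U^2/2\big]\le e^{(-t+t^2/2)\mathbb EU}.$$

By independence, $\mathbb Ee^{tD}\le e^{t^2\mu/2}$. Markov's inequality with $t=\sqrt{2b/\mu}$ gives $\mathbb P[D>\sqrt{2b\mu}]\le e^{b-2b}=e^{-b}$. ∎

**Proof of Theorem 3** Let $T$ be a deterministic tree attaining $B$. Let $G$ be the event (4), so that $\mathbb P[G^c]\le2/n$.

We begin with the expectation. Since $\mathcal R-\widehat{\mathcal R}_n\le2$ always, the definition of $\widehat T_n$ gives

$$\mathcal R(\widehat T_n)\le\widehat{\mathcal R}_n(\widehat T_n)+\Phi_n(\widehat T_n)+2\,\mathbb I_{G^c}\le\widehat{\mathcal R}_n(T)+\Phi_n(T)+2\,\mathbb I_{G^c}. \tag{6}$$

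We have $\mathbb E\max(N_L,b_L)\le np_L+b_L\le\max(4np_L,2b_L)$, so $\mathbb E\Phi_n(T)\le\widetilde\Phi_n(T)$ by Jensen's inequality. Also, any one leaf contributes at least $8b_L/n\ge(8\log2)/n>4/n$ to $\widetilde\Phi_n(T)$, so $2\,\mathbb P[G^c]\le\widetilde\Phi_n(T)$. Taking expectations in (6) yields $\mathbb E\,\mathcal E(\widehat T_n)\le B$.

For the probability statement, $\mathbb Ee^{N_L}=(1+(e-1)p_L)^n\le e^{2np_L}$, and hence $\mathbb P[N_L>2np_L+b_L]\le e^{-b_L}$. By (2), with probability at least $1-1/n$ every leaf of $T$ has

$$N_L\le2np_L+b_L\le\max(4np_L,2b_L),$$

and then $\Phi_n(T)\le\widetilde\Phi_n(T)$. If $G$ also occurs, (6) and (4) give $\mathcal R(\widehat T_n)\le\mathcal R(T)+2\widetilde\Phi_n(T)$. ∎

**Proof of Lemma 4** Start from the unit cube. Whenever a leaf in $\mathcal Q_k$ with $k<K$ is mixed, divide it by bisections into its at most $2^d$ subcells in $\mathcal Q_{k+1}$. Label the unmixed leaves according to $S^*$. The mixed leaves belong to $\mathcal Q_K$; label them according to $S$. The resulting tree $T\in\mathcal T_M$ errs only where $S$ does, so $\mathcal E(T)\le\mathcal E(S)$ by (1).

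For $k\ge1$, each leaf in $\mathcal Q_k$ lies in a mixed cell of $\mathcal Q_{k-1}$. Thus $T$ has $\preceq2^{k(d-1)}$ leaves in $\mathcal Q_k$, each with volume between $2^{-k(d-1+\alpha)}$ and twice that.

In particular $\lambda(L)\ge\varepsilon^2$ for every leaf. Its depth is then $\preceq\log n$, so $b_L\preceq\log n\le n\lambda(L)$. Since $p_L\le c_0\lambda(L)$, the leaf contributes $\preceq\varepsilon\sqrt{\lambda(L)}$ to $\widetilde\Phi_n(T)$. Summing over leaves and applying Theorem 3 gives (5). ∎

**Proof of Proposition 7** Let $a=\min(1,4^{-\kappa}c_2)$ and $h(t)=\min(at^{\kappa-1},\varepsilon/t)$. Take $X$ uniform on the square and $Y=f(X)$, where $f=0$ on the diagonal and otherwise

$$f(x)=\operatorname{sgn}(x_1-x_2)\,h(|x_1-x_2|).$$

*Membership in the class.* The boundary of $S^*$ in the square is the diagonal, which meets at most $3m$ grid squares of side $1/m$. For dyadic $m$, put $r=\max(1,m/4)$, and repeatedly quarter the diagonal squares down to side $1/r$. This gives a tree with $3r-2\le m$ leaves. With its off-diagonal leaves labeled correctly, its excess risk is at most $r\cdot r^{-2}\cdot ar^{1-\kappa}\le c_2m^{-\kappa}$. All three conditions therefore hold.

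*The risk of a tree.* Let $I,J$ be intervals with disjoint interiors, and let $u,v$ be the distances of $x_1\in I$ and $x_2\in J$ from the facing endpoints. Then $|x_1-x_2|\ge u+v\ge2\sqrt{uv}$, so

$$\Big|\int_{I\times J}f\Big|\le\int_0^{|I|}\!\!\int_0^{|J|}\frac{\varepsilon}{2\sqrt{uv}}\,dv\,du=2\varepsilon\sqrt{|I||J|}.$$

The same final bound holds when $I\subseteq J$. Indeed, the square $I\times I$ contributes zero by antisymmetry, and the two remaining rectangles contribute with opposite signs, each within the bound. The case $J\subseteq I$ is symmetric. Dyadic intervals are nested or disjoint, so every tree satisfies

$$|\mathcal R(T)|\le\Psi(T),\qquad\text{where }\ \Psi(T)\equiv\varepsilon\sum_{L\in\pi(T)}\sqrt{\lambda(L)}. \tag{7}$$

*The selected tree.* Here $|Z_i|\le1/2$. The proof of Theorem 2 therefore applies to $2Z_i$, and shows that $|\mathcal R-\widehat{\mathcal R}_n|\le\Phi_n/2$ for all trees with probability at least $1-2/n$.

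By Lemma 1 with $V=N_L$ and by (2), with probability at least $1-1/n$ all cells satisfy

$$n\lambda(L)\le(1+\sqrt8)\max(N_L,b_L)\le4\max(N_L,b_L).$$

As $b_L\ge\log n$, this implies $\Phi_n\ge\sqrt8\,\Psi$. When both events occur, (7) gives, for all $T$,

$$\widehat{\mathcal R}_n(T)+\Phi_n(T)\ge\mathcal R(T)+\tfrac12\Phi_n(T)\ge(\sqrt2-1)\Psi(T).$$

One of the two single-leaf trees has nonpositive empirical risk, and its penalty is $\sqrt{32\log(4n)/n}\le10\varepsilon$. Hence $\Psi(\widehat T_n)\le25\varepsilon$, and so $\mathcal R(\widehat T_n)\ge-25\varepsilon$, with probability at least $1-3/n$.

*The optimal risk.* Let $t_0=(\varepsilon/a)^{1/\kappa}$, so that $h(t)=\varepsilon/t$ for $t\ge t_0$. For large $n$,

$$-\mathcal R(S^*)=\frac12\int|f|=\int_0^1(1-t)h(t)\,dt\ge\frac\varepsilon2\int_{t_0}^{1/2}\frac{dt}t\succeq\varepsilon\log n.$$

Since the excess risk is never negative,

$$\mathbb E\,\mathcal E(\widehat T_n)\ge(1-3/n)\big(-\mathcal R(S^*)-25\varepsilon\big)\succeq\varepsilon\log n$$

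for all sufficiently large $n$. ∎

## References

[1] R. M. Willett and R. D. Nowak, "Minimax optimal level set estimation," *IEEE Trans. Image Process.*, vol. 16, no. 12, 2007. Numbering here follows the manuscript version.

[2] C. Scott and R. Nowak, "Minimax-optimal classification with dyadic decision trees," *IEEE Trans. Inform. Theory*, vol. 52, no. 4, 2006.

[3] Y. Mansour and D. McAllester, "Generalization bounds for decision trees," in *Proc. COLT*, 2000.

[4] C. McDiarmid, "Concentration," in *Probabilistic Methods for Algorithmic Discrete Mathematics*. Berlin: Springer, 1998, pp. 195–248.

[5] D. McAllester, "Simplified PAC-Bayesian margin bounds," in *Proc. COLT*, 2003.

[6] J. Langford, "Tutorial on practical prediction theory for classification," *J. Mach. Learn. Res.*, vol. 6, pp. 273–306, 2005.

[7] K. Krishnamurthy, W. U. Bajwa, and R. Willett, "Level set estimation from projection measurements: Performance guarantees and fast computation," arXiv:1209.3990.

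[8] Z. Xu, S. Ghosh, and Y. S. Tan, "On the statistical optimality of optimal decision trees," arXiv:2603.05340, 2026.
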